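# When Is Cross-Fitted Transfer Safe? A Sharp Threshold in Folds, Sources and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability detectors for language models can be moved to a new domain by cross-fitting convex weights for several source predictors and one target predictor, then refitting the target predictor. Li et al. (2026) show that the least-squares version of this procedure, AdaST, is no worse than target-only learning in the limit of infinite data. That limit removes the estimation variance, which transfer is meant to reduce. We determine the worst-case harm of AdaST relative to this variance in Gaussian regression, with $n$ target observations, $K$ folds, $S$ sources and $k$-dimensional prediction subspaces. For fixed $k$, the harm has exact order $1/n$ if all domains share a subspace and $(K-1)(K-2)k\ge 2(K-1)^2(S+1)+2K$. In every other case it has order one. Thus two folds are never safe, and three folds require $k\ge 4S+7$. For large $k$ we give an explicit formula for the worst case. With a shared subspace, it becomes positive when $k/n$ exceeds $1-2/K$. With unrestricted sources, a biased target subspace and $k/n\to0$, it tends to $1/(K^2-1)$.

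## 1 Introduction

The hidden states of large language models (LLMs) carry information about whether their answers are correct (Azaria & Mitchell, 2023). Probes that read this information need labels, and a new domain usually has few. Li et al. (2026) address this with Adaptive Signature Transfer (AdaST). It fits a low-dimensional detector in each domain, learns convex weights from out-of-fold target predictions, and applies these weights after refitting the target detector.

Their analysis of a two-fold least-squares analogue shows that the limiting risk is at most that of the target-only predictor. The sources are held fixed as the sample sizes grow, so only biases remain in the limit. With few labels, however, the main concern is variance, and the sources that are hard to judge are those whose discrepancy is comparable to the estimation error. Their experiments also use three folds, a difference that the limiting risk cannot see. We therefore ask:

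*How many folds, and how many retained directions, does AdaST need so that no configuration of sources can hurt it?*

We answer this question for the least-squares analogue, keeping its random design, simplex constraint and final refit. Our contributions are:

1. We give a necessary and sufficient condition for safety in fixed dimension, with the exact order of the worst-case harm on each side (Theorem 1).
2. We compute the worst-case harm in large dimension, with a finite-sample error bound that allows $k$ proportional to $n$ (Theorem 2).
3. We show that, in large dimension, substantial harm requires a *large* learned target weight. With three folds and $k/n\to0$, the cutoff is $1/2$.

### 1.1 Related Work

**Stacking and Model Averaging.** The weights of AdaST are stacking weights (Wolpert, 1992; Breiman, 1996). Oracle inequalities and asymptotic optimality are known for such weights (van der Laan et al., 2007; Hansen & Racine, 2012), but they do not determine the sign of the risk difference on the scale studied here. The closest dominance theorems use penalized criteria in place of cross-validation. Hansen (2014) treats Mallows averaging with regressors in groups of at least four. Chen et al. (2023) treat nested regressions with fixed design and known variance. Adusumilli et al. (2026) relate cross-validated tuning to tuning by unbiased risk estimation. We study the $K$-fold criterion itself, and the answer depends on $K$.

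**Shrinkage Toward Source Information.** Cross-validation in one-way layouts produces shrinkage weights of James–Stein type (Stone, 1974; Geisser, 1975). For one source in an idealized orthogonal design, the sufficiency of our condition is an instance of the minimaxity theorem of Baranchik (1970). Bock (1982) and Kuriki & Takemura (2000) shrink toward convex sets, and Green & Strawderman (1991) and Jing et al. (2026) design transfer estimators with dominance guarantees. We borrow the face-by-face calculation used for convex sets and the integration-by-parts identities of Stein (1981) and Efron & Morris (1976). The additional difficulty is that random folds perturb the shrinkage, while the margin of dominance vanishes for distant sources.

**Bias of $K$-Fold Cross-Validation.** Fold-trained models have larger variance than the refitted model (Burman, 1989), and this can make model selection suboptimal by a constant factor (Arlot, 2008). Theorem 2 finds the exact worst-case cost of this effect for convex transfer.

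## 2 Method

### 2.1 Cross-Fitted Transfer

We observe $n$ independent target pairs with $y=x^\top\theta^\star+\varepsilon$. Here $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$ with $\Sigma\succ0$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. A change of coordinates makes $\Sigma=I$, which we assume throughout. The prediction risk is $\mathcal R(\theta)=\sigma^2+\|\theta-\theta^\star\|^2$.

The target and the sources have fixed $k$-dimensional prediction subspaces $\mathcal U_T,\mathcal U_1,\dots,\mathcal U_S$. Let $P$ be the orthogonal projector onto $\mathcal U_T$, and set
$$\theta^\circ=P\theta^\star,\qquad b=\theta^\circ-\theta^\star,\qquad \nu^2=\sigma^2+\|b\|^2 .$$
The vector $b$ is the representation bias of the target.

We treat the fitted source coefficients $\mu_s\in\mathcal U_s$ as deterministic. This does not change the worst case. Upper bounds extend to independent source samples by conditioning, and a noiseless source can produce any $\mu_s\in\mathcal U_s$.

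Split the target data $(X,y)$ into $K\ge2$ equal folds $(X_f,y_f)$, with observations in rows. Let $\widehat\theta$ be the least-squares fit in $\mathcal U_T$, and let $\widehat\theta_{-f}$ be the fit without fold $f$. AdaST computes
$$
\widehat w\in\arg\min_{w\ge0,\ \mathbf 1^\top w=1}\ \sum_{f=1}^K\Big\|y_f-X_f\Big(\sum_{s=1}^S w_s\mu_s+w_T\widehat\theta_{-f}\Big)\Big\|^2,
\qquad
\widehat\theta_{\rm AdaST}=\sum_{s=1}^S\widehat w_s\mu_s+\widehat w_T\widehat\theta. \tag{1}
$$
Any measurable minimizer may be used.

### 2.2 Measuring Negative Transfer

The target-only variance, and the factor by which it grows when a fold is removed, are
$$V=\mathbb E\|\widehat\theta-\theta^\circ\|^2=\frac{\nu^2k}{n-k-1},\qquad \rho=\frac{n-k-1}{n-n/K-k-1}.$$
We define the relative harm and its worst case by
$$\Delta=\frac{\mathcal R(\widehat\theta_{\rm AdaST})-\mathcal R(\widehat\theta)}{V},\qquad 
\mathcal H_n=\sup_{\theta^\star}\ \sup_{\mu_s\in\mathcal U_s}\mathbb E\Delta .$$
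We call AdaST *safe* if $\limsup_n\mathcal H_n\le0$.

## 3 Asymptotic Analysis

### 3.1 Risk Analysis in Fixed Dimension

**Theorem 1 (Sharp safety threshold).** *Fix $K,S,k,D$ and the subspaces, and let $n\to\infty$ through multiples of $K$. If $\mathcal U_1=\dots=\mathcal U_S=\mathcal U_T$ and*
$$(K-1)(K-2)\,k\ \ge\ 2(K-1)^2(S+1)+2K, \tag{2}$$
*then $\mathcal H_n=\Theta(1/n)$. In every other case, $\mathcal H_n=\Theta(1)$.*

*Moreover, in the first case there are constants $c,C>0$ such that, for all large $n$, all $\theta^\star$ and all sources,*
$$\mathbb E\Delta\le \frac Cn-c\,\mathbb E(1-\widehat w_T)^2. \tag{3}$$
*If some $\mathcal U_s$ has largest principal angle $\vartheta>0$ with $\mathcal U_T$, then $\liminf_n\mathcal H_n\ge \sin^2\vartheta/(2k)$.*

The proof is in Appendix B. Condition (2) never holds for $K=2$. For $K=3$ it reads $k\ge4S+7$. By (3), a safe procedure gains a constant fraction of $V$ whenever its expected source weight stays away from zero.

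To interpret the threshold, consider a target fit far from the convex hull of the sources. AdaST then acts like James–Stein shrinkage toward the nearest face, with a random constant of mean about $kK/(K-1)$. That face can have codimension $k-S+1$, and Stein's argument tolerates a constant of at most $2(k-S-1)$. Two folds give $2k$, which is always too large. Condition (2) also accounts for the randomness of the constant.

With a shared subspace, the two-fold harm is small when $k$ is much larger than $S$. Appendix B.3 shows that $\limsup_n\mathcal H_n\le (S+3)^2/\{k(k+2)\}$. We next find the harm that survives as $k$ grows.

### 3.2 Risk Analysis in Large Dimension

Let the source coefficients now range over a subspace $\mathcal W\supseteq\mathcal U_T$. The choice $\mathcal W=\mathcal U_T$ is the shared case, and $\mathcal W=\mathbb R^D$ allows arbitrary source subspaces. Put $\kappa=\|P_{\mathcal W}b\|/\sqrt V$, where $P_{\mathcal W}$ projects onto $\mathcal W$. For $a\in[0,1]$, let $t_a\ge0$ solve $t^2+\kappa t=\rho a(1-a)$, and define
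$$\psi(a)=a\big[(2\rho-1)(1-a)-1\big]-t_a^2,\qquad F(\rho,\kappa)=\max_{0\le a\le1}\psi(a).$$

**Theorem 2 (Worst-case harm).** *For $K\ge2$ and $\epsilon\in(0,1)$ there is a constant $C=C(K,\epsilon)$ with the following property. If $n\ge CS$ and $k\le(1-\epsilon)(1-1/K)n$, then for every $D$, $\theta^\star$, $\sigma$ and $\mathcal W$,*
$$\Big|\sup_{\mu_1,\dots,\mu_S\in\mathcal W}\mathbb E\Delta-F(\rho,\kappa)\Big|\le C\Big(\sqrt{S/k}+S/k\Big). \tag{4}$$
*Moreover, for all sources in $\mathcal W$,*
$$\mathbb E\big[\Delta-\psi(1-\widehat w_T)\big]_+\le C\Big(\sqrt{S/k}+S/k\Big). \tag{5}$$

**Corollary 1.** *Fix $K$, and let $S/k\to0$ and $k/n\to\gamma\in[0,1-1/K)$.*

*(a) If all domains share a subspace, then*
$$\mathcal H_n\to\frac{(K\gamma-K+2)_+^2}{4(K-1-K\gamma)} .$$
*In this regime AdaST is safe exactly when $\gamma\le1-2/K$.*

*(b) If $\gamma=0$ and $\|b\|/\sigma$ stays away from zero, then*
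$$\sup_{\mu_1,\dots,\mu_S\in\mathbb R^D}\mathbb E\Delta\to\frac1{K^2-1}.$$
*This limit is attained by a single source within distance $\rho V/\|b\|$ of $\theta^\circ$.*

The proofs are in Appendix C. These results are consistent with the theorem of Li et al. (2026), which fixes the sources and does not resolve differences of order $V$.

## 4 Further Analysis

**Choice of folds.** Table 1 evaluates the formulas above. The first three rows assume a shared subspace.

Table 1: Thresholds and worst-case harm.

| | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=10$ |
|---|---|---|---|---|---|
| Smallest safe fixed $k$, $S=1$ | none | 11 | 8 | 7 | 5 |
| Smallest safe fixed $k$, $S=5$ | none | 27 | 20 | 17 | 14 |
| Largest safe $\gamma$ in Corollary 1(a) | 0 | 1/3 | 1/2 | 3/5 | 4/5 |
| Harm in Corollary 1(b) | 1/3 | 1/8 | 1/15 | 1/24 | 1/99 |

**The worst source.** In Corollary 1(b), the worst source adds a small multiple of the target's own representation bias to $\theta^\circ$. Its cost is then nearly linear in its weight $a$. For three folds, the limiting risk above $\mathcal R(\theta^\circ)$ is $\frac94a+(1-a)^2$ in units of $V$, so the best weight is $a=0$. Cross-fitting instead minimizes $\frac94a+\frac32(1-a)^2$. It selects $a=1/4$, which gives $9/8$.

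**Reading the learned weights.** We have $\psi(1-w_T)\le0$ whenever $w_T\le1/(2\rho-1)$. By (5), outcomes with such weights contribute vanishing harm as $S/k\to0$. When $k/n\to0$, the cutoff tends to $(K-1)/(K+1)$. Substantial negative transfer therefore arises only where the procedure appears to rely on the target.

## 5 Conclusion

In fixed dimension, cross-fitted transfer is safe exactly when the domains share a subspace and (2) holds. In large dimension, its worst-case harm is an explicit function of the fold variance ratio and of the representation bias that the sources can reach. These results assume Gaussian data, squared loss and fixed subspaces. They do not cover the logistic detector with estimated principal components used in the experiments of Li et al. (2026), and that extension remains open.

## AI Use Statement

This paper was written by an AI system. It reports no experiments, and all numerical values are evaluations of the stated formulas.

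## Appendix A. Additional Lemmas

Matrix norms are operator norms. Since $\Delta$ is scale invariant, we set $\nu=1$ in all proofs. The vector $r=y-X\theta^\circ$ is then standard Gaussian and independent of $XP$. We write $a=1-w_T$ for the total source weight.

**Lemma 1 (Gaussian matrices).** *Let $Z$ be an $N\times d$ standard Gaussian matrix with $d\le N$.*

*(a) With probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt d+t$ of $\sqrt N$. In particular, $\|Z^\top Z/N-I\|$ has $L^j$ norm at most $C_j\sqrt{d/N}$.*

*(b) For a fixed unit vector $u$, $1/\{u^\top(Z^\top Z)^{-1}u\}\sim\chi^2_{N-d+1}$. If $N-d\ge4j$, then $\|(Z^\top Z)^{-1}\|$ has $L^j$ norm at most $C_jd/(N-d)$.*

*(c) With design $Z$ and independent standard Gaussian noise, the least-squares error is rotation invariant. Its squared norm is distributed as a ratio $\chi^2_d/\chi^2_{N-d+1}$ of independent variables.*

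**Proof.** The first statement of (a) is Theorem II.13 of Davidson & Szarek (2001), and integrating the tail gives the second. The first statement of (b) is Theorem 3.2.12 of Muirhead (1982), and bounding the norm by the trace gives the second. For (c), write the error as $(Z^\top Z)^{-1/2}g$ with $g$ standard Gaussian and independent of $Z$, and apply (b) conditionally on $g$. ∎

**Lemma 2 (Perturbed minimizers).** *Let $z_0$ and $z$ minimize differentiable functions $\Phi_0$ and $\Phi$ over the same convex set. If $\Phi_0$ is $\lambda$-strongly convex, then $\|z-z_0\|\le\|\nabla(\Phi-\Phi_0)(z)\|/\lambda$.*

**Proof.** Strong convexity and the two first-order conditions give
$$\lambda\|z-z_0\|^2\le\langle\nabla\Phi_0(z)-\nabla\Phi_0(z_0),z-z_0\rangle\le\langle\nabla(\Phi_0-\Phi)(z),z-z_0\rangle. \qquad ∎$$

## Appendix B. Proof of Theorem 1

Here $n$ is large, and constants depend only on $K,S,k,D$. The bound $\mathcal H_n\le C$ follows from Theorem 2 with $\mathcal W=\mathbb R^D$, whose proof does not use this appendix.

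### B.1 Reduction of the Out-of-Fold Problem

Identify $\mathcal U_T$ with $\mathbb R^k$, and let $Z$ be the $n\times k$ projected design. Put
$$G=Z^\top Z,\qquad G_f=Z_f^\top Z_f,\qquad G_{-f}=G-G_f,\qquad e=y-Z\widehat\theta .$$
Define $q\in\mathbb R^n$ by $q_f=Z_f(\widehat\theta-\widehat\theta_{-f})$. The normal equations give
$$q_f=Z_fG_{-f}^{-1}Z_f^\top e_f .$$
With $\theta_w=\sum_sw_s\mu_s+w_T\widehat\theta$, the objective in (1) equals
$$\|e+(1-a)q-X(\theta_w-\widehat\theta)\|^2. \tag{6}$$

Until Section B.5, assume that all subspaces equal $\mathcal U_T$. Define
$$g=G^{1/2}(\widehat\theta-\theta^\circ),\qquad v=G^{1/2}(\theta_w-\widehat\theta),\qquad \mathcal C=G^{1/2}\operatorname{conv}\{\mu_s-\theta^\circ\},$$
$$\eta=G^{-1/2}Z^\top q,\qquad B=\|q\|^2-\|\eta\|^2\ge0,\qquad A=B+\langle e,q\rangle\ge0 .$$
Because $Z^\top e=0$, minimizing (6) amounts to minimizing
$$\|v-(1-a)\eta\|^2+Ba^2-2Aa\qquad\text{over } 0\le a\le1,\quad v\in a(\mathcal C-g). \tag{7}$$
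From now on $(a,v)$ denotes the minimizer. Put $Q=nG^{-1}$ and $\langle u,u'\rangle_Q=u^\top Qu'$. Then
$$nV\Delta=\|v\|_Q^2+2\langle v,g\rangle_Q,\qquad \|v\|\le2\|\eta\|+\sqrt{2A}, \tag{8}$$
where the inequality comes from comparing with $(0,0)$ in (7).

The vectors $(Z_fc_f)_{f\le K}$, $c_f\in\mathbb R^k$, that are orthogonal to the columns of $Z$ form a space of dimension
$$\ell=k(K-1).$$
Let $h$ be the projection of $e$ onto this space, and let $R=\|h\|$. Then $Z_f^\top e_f=Z_f^\top h_f$ and $\langle e,q\rangle=\langle h,q\rangle$. Given $Z$, the vectors $g$ and $h$ are independent and standard Gaussian in their spaces. Hence $g$, $R$ and $(Z,h/R)$ are independent, and $R^2\sim\chi^2_\ell$. By homogeneity,
$$A=\alpha R^2,\qquad B=\beta R^2,\qquad \eta=R\zeta,$$
where $\alpha,\beta,\zeta$ depend only on $(Z,h/R)$. Replacing $h$ by $-h$ preserves $\alpha,\beta$ and changes the sign of $\zeta$.

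Let $\delta=\max_f\|KG_f/n-I\|$ and $\Omega=\{\delta\le\delta_0\}$, for a small constant $\delta_0>0$. Lemma 1 gives $\mathbb E\delta^2\le C/n$ and $\mathbb P(\Omega^c)\le Ce^{-cn}$. Since $h_f=Z_fG_f^{-1}Z_f^\top h_f$, on $\Omega$ we have
$$\|q-h/(K-1)\|\le C\delta R .$$
Also, $\|\eta\|$ is the norm of the projection of $q$ onto the columns of $Z$, which are orthogonal to $h$. Therefore, on $\Omega$,
$$\|\zeta\|+|\alpha-\alpha_0|+|\beta-\beta_0|+\|Q-I\|\le C\delta,\qquad \alpha_0=\frac K{(K-1)^2},\quad \beta_0=\frac1{(K-1)^2}. \tag{9}$$
We choose $\delta_0$ so that $\alpha\ge\alpha_0/2$ and $\beta\ge\beta_0/2$ on $\Omega$.

On the whole sample space, $\|q\|\le R\max_f\|G_f\|\|G_{-f}^{-1}\|$. By (8) and Lemma 1, $\mathbb E\Delta^2\le C$ uniformly in the sources. Thus $\Omega^c$ contributes $O(e^{-cn})$ to $\mathbb E\Delta$.

### B.2 Risk Calculation

Condition on $(Z,h/R)$ and work on $\Omega$. In the variables $(a,m)$ with $m=v+ag$, problem (7) has the fixed compact feasible set $\{0\le a\le1,\ m\in a\mathcal C\}$. Its Hessian is positive definite for $R>0$, and its coefficients are polynomial in $(g,R)$. By Lemma 2, $v$ is locally Lipschitz in $(g,R)\in\mathbb R^k\times(0,\infty)$.

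By (8), $\bar v=v/R$ is bounded. The formulas below show that the derivatives of $v$ are bounded too. We apply Gaussian integration by parts in $g$, and the identity
$$\mathbb E\varphi(R)=\mathbb E\big[\varphi'(R)/R+(\ell-2)\varphi(R)/R^2\big]$$
to $\varphi=\|v\|_Q^2$. Its boundary terms vanish because $\varphi\le CR^2$. Hence $nV\Delta$ has the same conditional expectation as
$$\Psi=(\ell-2)\|\bar v\|_Q^2+2\langle\bar v,\partial_Rv\rangle_Q+2\operatorname{tr}(Q\,\partial_gv).$$

Put $M=(\ell+2)\alpha_0-2(k-S-1)$. Multiplying by $(K-1)^2$ shows that (2) is equivalent to $M\le0$. We claim that, almost everywhere,
$$\Psi\le Ma-(\ell+2)\beta_0a^2+(\ell-2/\alpha_0)\langle\zeta,\bar v\rangle+C(\delta a+\delta^2). \tag{10}$$

Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. We may therefore verify (10) separately on finitely many sets. On $\{a=0\}$ we have $v=0$, so $\Psi=0$ almost everywhere and (10) holds.

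For $a>0$, fix the face $\mathcal F$ of $\mathcal C$ whose relative interior contains $m/a$, and fix $m_0\in\mathcal F$. Let $N$ project onto the orthogonal complement of the directions of $\mathcal F$. Its rank $p$ is at least $k-S+1$. Put
$$u=N\big((m_0-g)/R+\zeta\big).$$
Feasibility gives $N\bar v=a(u-N\zeta)$. Stationarity along $\mathcal F$ gives $(I-N)\bar v=(1-a)(I-N)\zeta$. Thus
$$\bar v=(I-N)\zeta+a(u-\zeta). \tag{11}$$
This point remains feasible under small changes of $a$ within $(0,1]$, and its objective value is $R^2\big(\|au-N\zeta\|^2+\beta a^2-2\alpha a\big)$.

**The case $a=1$.** Here $v=N(m_0-g)$, so $\partial_gv=-N$ and $\partial_Rv=0$. Optimality in $a$ gives $\beta+\|u\|^2\le\alpha+\langle\zeta,u\rangle$, and hence $\|\bar v\|^2\le\alpha_0-\beta_0+C\delta$. Therefore
$$\Psi\le(\ell+2)(\alpha_0-\beta_0)-2p+C\delta .$$
This implies (10), because $\langle\zeta,\bar v\rangle=O(\delta)$.

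**The case $0<a<1$.** Define
$$\lambda=\frac1{\beta+\|u\|^2},\qquad \phi=\lambda\|u\|^2=1-\beta\lambda,\qquad \chi=\lambda\langle\zeta,u\rangle,\qquad z=au .$$
Stationarity in $a$ gives $a=\alpha\lambda+\chi$. Multiplying by $a/\lambda$ yields
$$\|z\|^2=\alpha a-\beta a^2+\langle\zeta,z\rangle. \tag{12}$$
Since $\lambda\le C$, $\lambda\|u\|\le\sqrt\lambda$ and $|\chi|\le C\delta\sqrt\lambda$, we have
$$a\le C(\lambda+\delta^2),\qquad \lambda\le C(a+\delta^2),\qquad \|z\|\le C(\sqrt\lambda+\delta).$$
Write $\approx$ for equality up to $O(\delta\lambda+\delta^2)$. Such an error is also $O(\delta a+\delta^2)$.

Using $\nabla_ua=\lambda(\zeta-2z)$ in (11), we obtain
$$\partial_gv=-J,\qquad \partial_Rv=\bar v-J(u-\zeta),\qquad J=aN+\lambda(u-\zeta)(N\zeta-2z)^\top .$$
In particular $\|J\|\le C(\lambda+\delta^2)$, and
$$\Psi=\ell\|\bar v\|_Q^2-2\langle\bar v,J(u-\zeta)\rangle_Q-2\operatorname{tr}(QJ).$$
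Direct multiplication gives $Ju=z+(\chi-2a\phi)(u-\zeta)$, so
$$\bar v\approx z+(I-N)\zeta,\qquad J(u-\zeta)\approx(1-2\phi)z+\chi u,\qquad \operatorname{tr}J\approx ap+\chi-2a\phi .$$
Both vectors have norm $O(\sqrt\lambda+\delta)$. Replacing $Q$ by $I$ in $\Psi$ therefore costs only $O(\delta\lambda+\delta^2)$. Since $(I-N)\zeta\perp u$,
$$\|\bar v\|^2\approx\|z\|^2,\qquad \langle\bar v,J(u-\zeta)\rangle\approx(1-2\phi)\|z\|^2+\phi\langle\zeta,z\rangle .$$
Finally, $\phi\langle\zeta,z\rangle\approx\langle\zeta,z\rangle=\alpha\chi+\lambda\langle\zeta,u\rangle^2\approx\alpha\chi$. Combining these relations gives
$$\Psi\approx(\ell-2+4\phi)\|z\|^2+(4\phi-2p)a-(2+2/\alpha)\langle\zeta,z\rangle. \tag{13}$$
Now use $\phi\le1$ and $p\ge k-S+1$, substitute (12), and apply (9). As $\langle\zeta,z\rangle\approx\langle\zeta,\bar v\rangle$, this proves (10).

### B.3 Sufficiency

The term $\langle\zeta,\bar v\rangle$ in (10) is of first order in $\delta$, but its mean is of second order. To see this, let $R\bar v_0$ solve (7) with $\eta$ replaced by zero and everything else unchanged. Lemma 2, applied in the variables $(a,\bar v)$, gives $\|\bar v-\bar v_0\|\le C\delta$ on $\Omega$. The map $h\mapsto-h$ preserves the joint law, the event $\Omega$ and the vector $\bar v_0$, and it negates $\zeta$. Hence $\mathbb E[\mathbf 1_\Omega\langle\zeta,\bar v_0\rangle]=0$, and
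$$\big|\mathbb E[\mathbf 1_\Omega\langle\zeta,\bar v\rangle]\big|\le C\,\mathbb E\delta^2\le C/n .$$
Taking expectations in (10) now gives
$$nV\,\mathbb E\Delta\le\mathbb E\big[Ma-(\ell+2)\beta_0a^2+C\delta a\big]+C/n. \tag{14}$$
Note that $nV\to k$ and $C\delta a\le\frac12(\ell+2)\beta_0a^2+C'\delta^2$. If $M\le0$, this proves (3), and so $\mathcal H_n\le C/n$.

For $K=2$ we have $M=2S+6$ and $(\ell+2)\beta_0=k+2$. Maximizing (14) over $a$ gives the two-fold bound stated in Section 3.1.

### B.4 Necessity of the Dimension Condition

Suppose $M>0$. Fix $\mathcal C_0=\operatorname{conv}\{c_1,\dots,c_S\}\subset\mathbb R^k$, and take $\mu_s=\theta^\circ+c_s/\sqrt n$. The law of $(g,R)$ does not depend on $n$. By (9), the objective (7) converges in probability, uniformly over the weight simplex, to the objective with $(\alpha,\beta,\zeta,\mathcal C)=(\alpha_0,\beta_0,0,\mathcal C_0)$. In the variables $(a,v)$, the limit has the unique minimizer
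$$a_\infty=\min\Big\{1,\frac{\alpha_0R^2}{\beta_0R^2+\operatorname{dist}(g,\mathcal C_0)^2}\Big\},\qquad v_\infty=a_\infty\big(\operatorname{proj}_{\mathcal C_0}g-g\big).$$
Compactness of the simplex gives $v-v_\infty\to0$ in probability. Since $\mathbb E\Delta^2\le C$,
$$k\,\mathbb E\Delta\to\Gamma(\mathcal C_0):=\mathbb E\big[\|v_\infty\|^2+2\langle v_\infty,g\rangle\big].$$

Let $\mathcal A_t$ be parallel affine subspaces of codimension $p=\max\{k-S+1,1\}$, at distance $t$ from the origin. Each is an increasing union of simplices with at most $S$ vertices. As $\|v_\infty\|\le CR$, dominated convergence gives
$$\liminf_nk\mathcal H_n\ge\Gamma(\mathcal A_t).$$

The calculation in Section B.2 applies to $\mathcal A_t$, and it is exact because $\zeta=0$ and $Q=I$. Thus $\Gamma(\mathcal A_t)=\mathbb E\Psi$ with $|\Psi|\le Ca_\infty$. On $\{a_\infty<1\}$, equation (13) becomes
$$\Psi=a_\infty\big[(\ell-2+4\phi)\alpha_0\phi+4\phi-2p\big].$$
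As $t\to\infty$, we have $\phi\to1$ and $t^2a_\infty\to\alpha_0R^2$. Considering $\|g\|\le t/2$ and $\|g\|>t/2$ separately shows that $t^2a_\infty\le4\alpha_0R^2+4\|g\|^2$. Therefore
$$t^2\,\Gamma(\mathcal A_t)\to\alpha_0\ell\big[(\ell+2)\alpha_0+4-2p\big].$$
The bracket equals $M$ if $p=k-S+1$, and it is positive if $p=1$. Hence $\liminf_n\mathcal H_n>0$.

### B.5 Distant Sources

The two remaining lower bounds come from one construction. Allow arbitrary source subspaces and take $\theta^\star\in\mathcal U_T$, so that $r$ is independent of $X$. Choose unit vectors $\omega_s\in\mathcal U_s$. After changing signs, there is a vector $\omega_0$ with $\langle\omega_0,\omega_s\rangle>0$ for all $s$. Let $\mathcal K$ be the convex cone generated by $\omega_1,\dots,\omega_S$.

Set $\mu_s=t\omega_s$, and let $t\to\infty$ with $n$ fixed. Write
$$d_t=\widehat\theta_{\rm AdaST}-\widehat\theta=t\sum_s\widehat w_s\omega_s-a\widehat\theta .$$
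Comparing with $a=0$ in (6) gives $\|Xd_t\|\le2\|e\|+2\|q\|$. By Lemma 1, $\sup_t\|d_t\|$ is square integrable. Taking the inner product with $\omega_0$ shows that $a\to0$. Thus every limit point of $d_t$ lies in $\mathcal K$. Conversely, every point of $\mathcal K$ is a limit of feasible displacements with $a\to0$. It follows that
$$d_t\to d=\arg\min_{d'\in\mathcal K}\|e+q-Xd'\|^2 .$$

The vector $d$ is a function of $(X,e)$, and $\mathbb E[\widehat\theta-\theta^\star\mid X,e]=0$. Dominated convergence gives $V\,\mathbb E\Delta\to\mathbb E\|d\|^2$. Put $Y_n=\langle e+q,X\omega_1\rangle$. Since $Xd$ is the projection of $e+q$ onto a convex cone containing $X\omega_1$, we have $\|Xd\|\ge(Y_n)_+/\|X\omega_1\|$. Hence
$$\mathcal H_n\ge V^{-1}\,\mathbb E\big[(Y_n)_+^2/\|X\|^4\big], \tag{15}$$
where $\|X\|^2/n\to1$ in probability.

**Different subspaces.** After relabeling, choose $\omega_1$ with $\|(I-P)\omega_1\|=\sin\vartheta$. The component $P\omega_1$ contributes $\langle\eta,G^{1/2}P\omega_1\rangle=O_{\mathbb P}(1)$ to $Y_n$, by (9). The vector $X(I-P)\omega_1$ has law $\mathcal N(0,\sin^2\vartheta\,I)$ and is independent of $(Z,r)$. Since $\|e+q\|^2/n\to1$ in probability, $Y_n/\sqrt n$ converges in law to $\mathcal N(0,\sin^2\vartheta)$. Fatou's lemma in (15) gives
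$$\liminf_n\mathcal H_n\ge\frac{\sin^2\vartheta}{2k}.$$

**Shared subspace.** Using $\sum_fZ_f^\top e_f=0$,
$$Y_n=\sum_f\omega_1^\top G_fG_{-f}^{-1}Z_f^\top e_f=\frac1{K-1}\sum_f\omega_1^\top(KG_f-G)G_{-f}^{-1}Z_f^\top e_f .$$
By the central limit theorem, $\sqrt{K/n}\,(G_f-\frac nKI)$ and $\sqrt{K/n}\,Z_f^\top r_f$ converge jointly to independent centered Gaussian limits $W_f$ and $g_f$. Here $\mathbb E\|W_f\omega_1\|^2=k+1$ and $g_f\sim\mathcal N(0,I_k)$. Writing bars for averages over folds, $\sqrt{K/n}\,Z_f^\top e_f$ converges to $g_f-\bar g$. Hence $Y_n$ converges in law to
$$\alpha_0\sum_f\omega_1^\top(W_f-\bar W)g_f .$$
This variable is symmetric with variance $\alpha_0^2(K-1)(k+1)$. Fatou's lemma in (15) gives
$$\liminf_n\,n\mathcal H_n\ge\frac{K^2(k+1)}{2k(K-1)^3}>0 .$$
Together with Sections B.3 and B.4, this proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

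Here constants depend only on $K$ and $\epsilon$. The hypotheses give $1<\rho\le C$, $nV\ge k$ and $n-n/K-k\ge\epsilon n/2$.

### C.1 Expansion of the Objective and the Risk

Put
$$\xi=\frac{\widehat\theta-\theta^\circ}{\sqrt V},\qquad \xi_f=\frac{\widehat\theta_{-f}-\theta^\circ}{\sqrt V},\qquad \tilde b=\frac b{\sqrt V},\qquad m=\sum_sw_s\frac{\mu_s-\theta^\circ}{\sqrt V}.$$
Let $\Pi$ project onto the span of the vectors $\mu_s-\theta^\circ$, which has dimension at most $S$. After dividing by $nV$ and dropping a constant, the objective in (1) is $L_0+L_1$, where
$$L_0=\|m\|^2+2\langle m,\tilde b\rangle+\rho(1-a)^2,$$
$$L_1=m^\top Em+2\langle m,d_1+(1-a)d_2\rangle+2(1-a)d_3+(1-a)^2d_4 .$$
The random coefficients are
$$E=\Pi\Big(\frac{X^\top X}n-I\Big)\Pi,\qquad d_1=-\frac{\Pi(X^\top r/n+b)}{\sqrt V},\qquad d_2=\frac1n\sum_f\Pi X_f^\top X_f\xi_f,$$
$$d_3=-\frac1{n\sqrt V}\sum_fr_f^\top X_f\xi_f,\qquad d_4=\frac1n\sum_f\|X_f\xi_f\|^2-\rho .$$
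Also set $d_5=\Pi\xi$ and $d_6=\|\xi\|^2-1$. Since $\xi\perp b$,
$$\Delta=\Delta_0+2(1-a)\langle m,d_5\rangle-a(2-a)d_6,\qquad \Delta_0=\|m\|^2+2\langle m,\tilde b\rangle-a(2-a). \tag{16}$$

Let $\Lambda=\sum_{j=1}^6\|d_j\|$. The following facts give $\mathbb E\Lambda^2\le CS/k$.

- The vectors $x_ir_i$ are independent with mean $-b$, and $\mathbb E[r_i^2\|\Pi x_i\|^2]\le3S$. Thus $\mathbb E\|d_1\|^2\le3S/k$.
- Lemma 1(c) gives $\mathbb E\xi\xi^\top=P/k$ and $\mathbb E\xi_f\xi_f^\top=\rho P/k$. Thus $\mathbb E\|d_5\|^2\le S/k$ and $\mathbb E\|\Pi\xi_f\|^2\le\rho S/k$.
- The vector $\xi_f$ is independent of fold $f$. Given $\xi_f$, the vector $(K/n)\Pi X_f^\top X_f\xi_f$ has mean $\Pi\xi_f$ and total variance at most $3KS\|\xi_f\|^2/n$. This bounds $d_2$.
- Given $\xi_f$, the variable $r_f^\top X_f\xi_f$ has mean zero and variance $(n/K)\|\xi_f\|^2$. This bounds $d_3$.
- By Lemma 1(c), each of $\|\xi\|^2$ and $K\|X_f\xi_f\|^2/(n\rho)$ is a product of at most three independent chi-square or inverse chi-square variables, normalized to have mean one. Each factor has variance $O(1/k)$. This bounds $d_4$ and $d_6$.

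Together with Lemma 1(a), the error $\mathcal E=\|E\|+\Lambda+\Lambda^2$ therefore satisfies
$$\mathbb E\,\mathcal E\le C\big(\sqrt{S/k}+S/k\big). \tag{17}$$

Now let $\Omega=\{\|E\|\le1/4\}$. Since $n\ge CS$, we have $\mathbb P(\Omega^c)\le2e^{-cn}$. Comparison with $a=0$ shows that the minimizer satisfies
$$\|Xm\|\le2\|r\|/\sqrt V+2\Big(\sum_f\|X_f\xi_f\|^2\Big)^{1/2}.$$
Apply Lemma 1(b) to $X$ restricted to the range of $\Pi$, and use $\|\tilde b\|^2\le1/V\le n$. This gives $\mathbb E\Delta^2\le Cn^C$. Hence $\mathbb E[|\Delta|\mathbf 1_{\Omega^c}]\le C/\sqrt n$. The function $\psi$ is bounded by a constant, so $\Omega^c$ can be absorbed in the error terms of (4) and (5). We work on $\Omega$ below.

### C.2 Upper Bound

Let $(a,m)$ be the minimizer, and put $t=\|m\|$. The pair $(\lambda a,\lambda m)$ is feasible for $0\le\lambda\le1$. The derivative of the objective at $\lambda=1$ is therefore nonpositive, which gives
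$$t^2+\langle m,\tilde b\rangle\le\rho a(1-a)+\|E\|t^2+\Lambda(1+t). \tag{18}$$
Since $m\in\mathcal W$, we also have $\langle m,\tilde b\rangle\le\kappa t$. Substituting both bounds in (16) yields
$$\Delta\le H(a,t)+2\|E\|t^2+4\Lambda(1+t), \tag{19}$$
where
$$H(a,t)=t^2+2\min\{\kappa t,\ \rho a(1-a)-t^2\}-a(2-a).$$
For fixed $a$, the function $H$ increases up to $t=t_a$ and decreases afterwards. Its maximum is
$$H(a,t_a)=t_a^2+2\kappa t_a-a(2-a)=\psi(a)\ge-1 .$$

Suppose that $\Delta>\psi(a)$. As $H\le\rho/2-t^2$, inequality (19) forces
$$-1<\rho/2-t^2/2+4\Lambda(1+t),$$
and so $t\le C(1+\Lambda)$. Returning to (19), we get $[\Delta-\psi(a)]_+\le C\mathcal E$ on $\Omega$. By (17), this proves (5) and the upper bound in (4).

### C.3 Lower Bound

Fix $a_*\in(0,1)$, and put $t_*=t_{a_*}$ and $\tau=t_*/a_*$. The equation defining $t_*$ gives $t_*^2\le\rho/4$ and $\kappa\tau\le\rho$. Choose a unit vector $\omega\in\mathcal W$ with $\langle\omega,\tilde b\rangle=\kappa$, and let every source equal
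$$\mu=\theta^\circ+\sqrt V\,\tau\omega. \tag{20}$$

The feasible pairs form the segment $m=a\tau\omega$. On it,
$$L_0=a^2\tau^2+2a\tau\kappa+\rho(1-a)^2,$$
and the derivative vanishes at $a_*$. Since $\langle m,\tilde b\rangle\ge0$, inequality (18) gives $t\le C(1+\Lambda)$ at the empirical minimizer. Thus $\|\nabla L_1\|\le C\mathcal E$ there. The function $L_0$ is 2-strongly convex in $(a,m)$, so Lemma 2 gives
$$|a-a_*|+|t-t_*|\le C\mathcal E .$$

On the segment, $\Delta_0=t^2+2\kappa\tau a-2a+a^2$. This expression is convex in $(a,t)$. At $(a_*,t_*)$ it equals $\psi(a_*)$, and its gradient is bounded by a constant. Hence $\Delta_0\ge\psi(a_*)-C\mathcal E$. By (16), the same bound holds for $\Delta$ with a larger constant, which does not depend on $a_*$. Taking expectations and then the supremum over $a_*$ completes the proof of (4), because $\psi$ is continuous on $[0,1]$. ∎

### C.4 Proof of Corollary 1

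With a shared subspace, $\kappa=0$ for every $\theta^\star$. Then $\psi(a)=(\rho-2)a-(\rho-1)a^2$, so
$$F(\rho,0)=\frac{(\rho-2)_+^2}{4(\rho-1)} .$$
Since $\rho-1\to1/(K-1-K\gamma)$, part (a) follows from (4).

In part (b), $\kappa\to\infty$ and $\rho\to K/(K-1)$. As $t_a\le\rho/(4\kappa)$, the function $\psi$ converges uniformly to
$$\frac{2a-(K+1)a^2}{K-1}.$$
Its maximum is $1/(K^2-1)$, attained at $a_*=1/(K+1)$. The corresponding source (20) lies at distance $\sqrt V\tau\le\rho\sqrt V/\kappa=\rho V/\|b\|$ from $\theta^\circ$. ∎
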